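\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\F}{{\cal F}}
\newcommand{\U}{{\cal U}}
\newcommand{\G}{{\cal G}}
\newcommand{\Ind}{{\mathbb I}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}

\title{Stable extrapolation and sampling for functions with spectrum gaps on branching lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks when gaps in the spectra of the branches allow a function on a branching
line (a metric graph with finitely many edges, some of them rays) to be extrapolated with
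bounded amplification of noise. On the real line, no nonzero class defined by a gap can be
extrapolated in this way from a half-line. We show that branching changes this, provided
that gaps are also allowed on the branches that avoid the root. For a rooted tree
supplemented with dummy rays, periodic gaps give an $L_2$ approximation error $\e$ together
with noise amplification of the optimal order $1/\e$. For any branching line and any
connected system of gaps that are finite unions of intervals, we characterize the
observation sets giving stable extrapolation, among the sets that have positive measure on
some ray. The criterion extends the Logvinenko--Sereda theorem. It involves a gain graph
and thickness on the logarithmic scale. Finally, every such tree without leaves, except
the line, carries a gap class that is dense in $L_2$ on compact sets and is stably
determined by one-sided equidistant samples on a single ray.
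\end{abstract}

\section{Introduction}

This paper concerns the stability of extrapolation and sampling for deterministic square
integrable signals whose time domain has branching points.

The situation on the real line is well understood. A function with a spectrum gap is
determined by its past \cite{Du}, and there are linear predictors for such functions
\cite{D08}. An oversampled band-limited function is determined by its past samples
\cite{V87}. These recoveries cannot be bounded in $L_2$, since a translation preserves the
gap and moves the energy away from the observed half-line. For band-limited functions, the
observation sets that do control the norm are exactly the thick sets. This is the theorem
of Panejah and Logvinenko--Sereda; see \cite{LS,HJ}.

For metric graphs, sampling theorems \cite{Pes} and inequalities of Logvinenko--Sereda
type \cite{EMS} are known for spectral subspaces of the Laplacian. They use observations
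spread over the whole graph. Dokuchaev \cite{D17} proposed a different notion of spectrum
degeneracy, in which each branch is a copy of $\R$ and has a gap of its own. He proved that
such processes are dense and that, for a connected structure, they are determined by one
half-line. If one branch is band-limited, they are determined by one-sided samples. The
sequel \cite{D19} admits more general gluings, including those that reverse time. The
recovery theorems of both papers are uniqueness theorems. They leave open whether a whole
tree can be recovered from noisy observations of its root with a proportional error.

We show that it can. The Fourier transform of the signal on a ray is holomorphic in a
half-plane, and a gap on a branch joins two of these half-planes along a part of their
boundaries. On the line, the unobserved half-plane keeps some free boundary unless the
signal is zero. When there are at least three rays, different branches can close the
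boundaries of all the unobserved half-planes, and the class can still be large.

Theorem \ref{ThA} is a stable counterpart of the density and uniqueness theorems of
\cite{D17}, with the optimal order of noise amplification. It applies to trees
supplemented with dummy rays. Theorem \ref{ThC} gives necessary and sufficient conditions
of stability on an arbitrary branching line, for connected systems of gaps made of
finitely many intervals and for observation sets of positive measure on some ray. Theorem
\ref{ThS} is a stable sampling theorem for one-sided samples on the root. It also shows
that, among the trees without leaves, the real line is the only one on which stability is
incompatible with density on compact sets.

Several ideas are borrowed. Narrow disjoint gaps and dummy rays come from \cite{D17}, and
the use of periodic gaps for recovery is classical; see \cite{La}. Localization followed
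by the Mellin transform is the standard method for singular integral operators with
piecewise continuous coefficients \cite{GK,Dud}; for graphs, see \cite{RR}. Balance in gain
graphs is treated in \cite{Za}.

\section{Definitions}

For $x\in L_2(\R)$, we write $(\F x)(\om)=\int e^{-i\om t}x(t)dt$ and
$\check x(t)=x(-t)$. Let $\Pi_B=\F^{-1}\Ind_B\F$ and $\Pi_-=\Pi_{(-\infty,0)}$. Functions
are complex valued, and those on $\R_+=(0,\infty)$ are extended by zero. All norms of
functions are $L_2$ norms, and $\|\cdot\|_S$ is the norm of the restriction to $S$. A set
$S\subset\R$ is {\em thick at} $+\infty$ if there are $l,c>0$ such that
$|S\cap(a,a+l)|\ge c$ for all large $a$. Thickness at $-\infty$ is defined symmetrically.

\begin{definition}
A {\em branching line} is a connected metric graph $\Gamma$ with finitely many edges, at
least two of which are {\em rays}, i.e., copies of $[0,\infty)$ attached at $0$. A
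{\em branch} is an injective path $\ga:\R\to\Gamma$ parametrized by length. We write
$\ga:u\to v$ if it arrives along the ray $u$ and departs along the ray $v$. Time is chosen
so that $\ga$ leaves $u$ at $t=0$ and enters $v$ at $t=\ell_\ga\ge0$. The reversed branch
is $\bar\ga(t)=\ga(\ell_\ga-t)$.
\end{definition}

There are finitely many branches. A {\em leaf} is a vertex of degree one. For
$f\in L_2(\Gamma)$, we denote by $f_v\in L_2(\R_+)$ its restriction to the ray $v$.

\begin{definition}
A {\em gap system} $E$ assigns a measurable, possibly empty, set $E_\ga\subset\R$ to each
branch, with $E_{\bar\ga}=-E_\ga$. We put
\[
D(f)^2=\frac12\sum_\ga\|\Pi_{E_\ga}(f\circ\ga)\|^2,\qquad
\U_E=\{f\in L_2(\Gamma):\ D(f)=0\}.
\]
The system is {\em elementary} if each $E_\ga$ is a finite union of open intervals, bounded
or not. It is {\em connected} if any two rays are joined by a chain of branches
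$u_0\to u_1\to\dots\to u_k$ whose gaps have positive measure.
\end{definition}

\begin{definition}
Extrapolation from a measurable set $M\subset\Gamma$ is {\em stable} if there is $C$ such
that
\begin{equation}\label{stab}
\|f\|\le C\,(\|f\|_M+D(f))\qquad\hbox{for all } f\in L_2(\Gamma).
\end{equation}
\end{definition}

If (\ref{stab}) holds and $y\in L_2(M)$ is an observation, then the minimizer $\widehat f$
of $\|\widehat f-y\|_M^2+D(\widehat f)^2$ depends linearly on $y$, and
$\|\widehat f-f\|\le\sqrt2\,C(\|y-f\|_M+D(f))$ for every $f$. Thus (\ref{stab}) accounts
both for noise and for energy in the gaps.

\begin{example}\label{exY}
Let $\Gamma$ consist of three rays $r,a,b$ with a common vertex. Give the gap $I$ to the
branches $a\to r$ and $r\to b$, and the gap $\R\setminus I$ to the branch $a\to b$. Let
$f\in\U_E$, and let $z$ be $f$ along $a\to b$. The signals on the first two branches add
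up to $z+f_r+\check f_r$. Therefore $z=-\Pi_I(f_r+\check f_r)$, and a bounded operator
recovers $f$ on $a$ and $b$ from $f_r$.
\end{example}

The next two definitions are for elementary systems.

\begin{definition}
An edge is {\em covered} if it is traversed in each of its two directions by a branch whose
gap contains a left half-line. For a ray $v$, let $N_v=\R\setminus\bigcup E_\ga$, where the
union is over the branches that depart along $v$. The ray is {\em filled} if $N_v$ is
finite.
\end{definition}

A ray $v$ is covered if and only if $N_v$ is bounded.

\begin{definition}\label{defG}
The {\em gain graph} $\G$ is a directed graph with two kinds of nodes.
\begin{enumerate}
\item[(i)] A {\em near node} is a point $p\in\Gamma$ together with a direction at $p$. If
$E_\ga$ contains a left half-line and $\ga$ passes through $p$, there is an arc with gain
$1$ from the direction from which $\ga$ arrives at $p$ to the direction in which it leaves.
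\item[(ii)] A {\em far node} is a pair $(v,\om)$, where $v$ is a ray and $\om\in\R$. If
$\ga:u\to v$ and $E_\ga\supset(\om-\rho,\om)$ for some $\rho>0$, there is an arc
$(u,-\om)\to(v,\om)$ with gain $g_\ga(\om)=e^{-i\om\ell_\ga}$.
\end{enumerate}
A node is {\em regular} if it is a direction along a covered edge or a far node of a filled
ray. A connected component $W$ of $\G$ is {\em balanced} if there are numbers $c_w$,
$w\in W$, with $|c_w|=1$ and
\[
c_w=-ig\,c_{w'}\qquad\hbox{for every arc $w\to w'$ of $W$ with gain $g$}.
\]
It is {\em critical} if it is balanced and all its nodes are regular.
\end{definition}

All components are finite, and every regular node has an incoming and an outgoing arc. Two
opposite arcs with reciprocal gains make a component unbalanced, because $(-i)^2\ne1$.
Hence critical components occur only at the vertices of $\Gamma$ and at the endpoints of the
gaps, and there are finitely many of them. A directed cycle whose gains are all $1$, or all
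$-1$, is balanced if and only if its length is divisible by $4$.

For a ray $v$, let $M_v\subset\R_+$ be the trace of $M$ on $v$, and put
$M_{(v,\om)}=M_v$. For a near node $w$ at $p$, let $M_w$ be the set of $t>0$ such that the
point of the edge at distance $t$ from $p$ in the direction $w$ belongs to $M$.

\section{The main results}

The first theorem combines approximation with stable recovery from the root.

\begin{theorem}\label{ThA}
Let $\Gamma$ be a tree without leaves whose rays are $r,a_1,b_1,\dots,a_m,b_m$, where $a_j$
and $b_j$ start at the same vertex $p_j$. Let $s>0$, let $M$ be the part $\{t>s\}$ of the
root $r$, and let $K$ be the bounded part of $\Gamma$ left after removal of $M$ and of all
$a_j,b_j$. There is $\e_0>0$, depending only on $m$, such that for every $\e\in(0,\e_0)$
there is a system $E$ of periodic gaps with the following properties.
\begin{enumerate}
\item[(i)] Every element of $L_2(K)$ has an extension $f\in\U_E$, depending on it linearly,
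such that $\|f\|_{\Gamma\setminus K}\le\e\|f\|_K$.
\item[(ii)] Inequality (\ref{stab}) holds with $C=40\sqrt m/\e$.
\end{enumerate}
For any gap system with property (i), the constant in (\ref{stab}) is at least $1/\e$.
\end{theorem}

The constants do not depend on the lengths of the edges or on $s$. The theorem applies to
any square integrable function on any tree with finitely many edges and a semi-infinite
root. One attaches two dummy rays at each leaf and one dummy ray at a remote point of each
ray other than the root, and takes $s$ large. The function is then close to its restriction
to $K$, and (i) approximates it on the entire tree.

The second theorem says exactly when stability holds.

\begin{theorem}\label{ThC}
Let $E$ be an elementary connected gap system on a branching line $\Gamma$. Let
$M\subset\Gamma$ be a measurable set that has positive measure on at least one ray.
Extrapolation from $M$ is stable if and only if the following three conditions hold.
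\begin{enumerate}
\item[(a)] $M$ contains almost every point of each edge that is not covered.
\item[(b)] $M_v$ is thick at $+\infty$ for each ray $v$ that is not filled.
\item[(c)] For each critical component $W$, the set
$\{\log t:\ t\in\bigcup_{w\in W}M_w\}$ is thick at $+\infty$ if $W$ consists of far nodes,
and thick at $-\infty$ if $W$ consists of near nodes.
\end{enumerate}
The necessity of (a)--(c) holds for every elementary $E$ and every measurable $M$.
\end{theorem}

For band-limited functions on $\Gamma=\R$, only (b) remains, and this is the
Logvinenko--Sereda condition. Condition (c) has no counterpart on the line.

\begin{example}
Let $\Gamma$ be a star with $n\ge3$ rays, and give the gap $(-\infty,-1)$ to the branches
$1\to2$, $2\to3,\dots,n\to1$. If $n$ is not divisible by $4$, then a set gives stable
extrapolation if and only if it is thick at $+\infty$ on every ray. If $n$ is divisible by
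$4$, it must also satisfy (c) at the vertex. In that case even the complement of a small
neighbourhood of the vertex is insufficient.
\end{example}

\begin{remark}
If all gaps are bounded intervals, as in the definition of degeneracy in \cite{D17}, then no
edge is covered, and (\ref{stab}) requires observation of almost all of $\Gamma$. Suppose
next that $\Gamma$ is a tree without leaves, that only the root is observed, and that only
the branches through the root have gaps. Then (b) forces $\U_E=\{0\}$. Thus the branches
that avoid the root are indispensable. They correspond to gluings of the form
$x_1(t)=x_2(c-t)$, which are allowed in \cite{D19}.
\end{remark}

The third theorem concerns sampling. It needs no dummy rays.

\begin{theorem}\label{ThS}
Let $\Gamma$ be a tree without leaves that has at least three rays. Let $r$ be one of them,
and let $\Omega>0$. There is an elementary gap system $E$ with the following properties.
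\begin{enumerate}
\item[(i)] For every compact $K\subset\Gamma$, the restrictions of the elements of $\U_E$
are dense in $L_2(K)$.
\item[(ii)] For every $s>0$, extrapolation from the part $\{t>s\}$ of $r$ is stable.
\item[(iii)] For $f\in\U_E$, the function $f_r$ is analytic on $\R_+$. For every
$\tau\in(0,\pi/\Omega)$ and every integer $s\ge1$, there are $C_1,C_2>0$ such that
\begin{equation}\label{frame}
C_1\|f\|^2_{L_2(\Gamma)}\le\sum_{k\ge s}|f_r(k\tau)|^2\le C_2\|f\|^2_{L_2(\Gamma)},
\qquad f\in\U_E.
\end{equation}
For $\tau>\pi/\Omega$, the lower bound fails for every $s$.
\end{enumerate}
For $\Gamma=\R$, no gap system satisfies both (i) and (ii).
\end{theorem}

\begin{example}
Take a tree with a semi-infinite root and finitely many finite edges, and attach two rays at
each leaf. Fix any step $\tau>0$ and choose $\Omega<\pi/\tau$. Then a single closed space
$\U_E$ approximates every square integrable function on every bounded part of the tree.
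Each of its elements is recovered everywhere, by a bounded linear operator, from its samples
on an arbitrarily remote part of the root. This is a stable $L_2$ counterpart of Example 2
of \cite{D17}.
\end{example}

\section{Proofs}

{\em Proof of Theorem \ref{ThA}}. The last assertion follows by applying (\ref{stab}) to a
nonzero function from (i). To prove the others, we apply the construction of Example
\ref{exY} to each pair $a_j,b_j$.

For $f\in L_2(\Gamma)$, let $z_j$ be $f$ along $a_j\to b_j$. Let $x_j\in L_2(\R_+)$ be $f$
along the path that starts at $p_j$ and goes to infinity on the root. If $l_j$ is the
distance from $p_j$ to $M$, then $x_j=k_j+q_j$, where $k_j$ is supported in $[0,l_j]$,
$q_j=q(\cdot-l_j)$, and $q\in L_2(\R_+)$ is the signal on $M$. These paths cover $K$.
Hence
\[
\|f\|_K\le\kappa\le\sqrt m\,\|f\|_K,\qquad\hbox{where }\ \kappa^2=\sum_j\|k_j\|^2 .
\]
Fix $L>2\max l_j$ and $0<\delta<1/(4m+4)$, and put
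\[
I_j=\frac{2\pi}{L}\Bigl(\ZZ+\frac{j}{2m+2}+(0,\delta)\Bigr),\qquad \Pi_j=\Pi_{I_j}.
\]
The $2m$ sets $\pm I_j$ are disjoint. Give the gap $I_j$ to $a_j\to r$ and $r\to b_j$, and
the gap $\R\setminus I_j$ to $a_j\to b_j$. The reversed branches receive the reflected gaps,
and all other gaps are empty.

If $x$ is supported in an interval of length $L$, then $\Pi_jx=\sum_nc_nx(\cdot-nL)$, where
$|c_n|=|c_{-n}|$ and $\sum|c_n|^2=\delta$. The terms have disjoint supports, so
$\|\Pi_jx\|^2=\delta\|x\|^2$. Consequently, for an integer $n\ge1$,
\begin{equation}\label{short}
\|\Pi_j\Ind_\Delta\|\le\sqrt{n\delta}\qquad\hbox{if $\Delta$ is an interval of length at
most $nL$}.
\end{equation}

Let $P$ be multiplication by $\Ind_{\R_+}$, and let $P'=1-P$. We have
$D(f)^2=\sum_jD_j^2$, where $D_j^2=\|d_1\|^2+\|d_2\|^2+\|d_3\|^2$ and
\[
d_1=\Pi_j(P'z_j+x_j),\qquad d_2=\Pi_j(\check x_j+Pz_j),\qquad d_3=z_j-\Pi_jz_j .
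\]
Put $d=d_1+d_2+d_3$ and $T_jx=\Pi_j(P'\Pi_j\check x-P\Pi_jx)$. Adding the three formulas
and then substituting for $z_j$ in $d_2$, we get
\begin{equation}\label{ident}
z_j=-\Pi_j(x_j+\check x_j)+d,\qquad
T_jx_j=d_2-\Pi_jPd=\Pi_j\bigl(P'd_2-P(d_1+d_3)\bigr).
\end{equation}
Since $d_3$ is orthogonal to $d_1$ and $d_2$, we have $\|T_jx_j\|\le D_j$ and
$\|d\|\le\sqrt2D_j$. Let $\nu_j(x)^2=\|\Pi_jx\|^2+\|\Pi_j\check x\|^2$. Then
\[
\|T_jx\|\le\nu_j(x),\qquad \sum_j\nu_j(q_j)^2\le\|q\|^2,\qquad
\nu_j(k_j)^2=2\delta\|k_j\|^2 .
\]
Therefore
\begin{equation}\label{zeta}
\zeta:=\Bigl(\sum_j\|z_j\|^2\Bigr)^{1/2}\le\sqrt2\,\bigl(\|q\|+\sqrt{2\delta}\,\kappa+D(f)\bigr).
\end{equation}

We first prove stability. The functions $\Pi_jk_j$ and $\Pi_j\check k_j$ live on the
disjoint sets $(0,l_j)+L\ZZ$ and $(-l_j,0)+L\ZZ$. Hence
\[
|\langle T_jk_j,\Pi_jk_j\rangle|=\|P\Pi_jk_j\|^2=\sum_{n\ge0}|c_n|^2\|k_j\|^2
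\ge\frac\delta2\|k_j\|^2,
\]
and $\|T_jk_j\|\ge\sqrt\delta\,\|k_j\|/2$. Since $T_jk_j=T_jx_j-T_jq_j$, it follows that
$\kappa\le2\delta^{-1/2}(\|q\|+D(f))$. By (\ref{zeta}),
\begin{equation}\label{stA}
\|f\|\le\kappa+\|q\|+\zeta\le(2\delta^{-1/2}+7)(\|f\|_M+D(f)).
\end{equation}

We now construct the extension. The constants in $O(\cdot)$ depend only on $m$. Let $H$ be a
half-line, and let $I'\ne I_j$ be one of the sets $\pm I_k$. Choose a smooth periodic
multiplier equal to $1$ on $I_j$ and to $0$ on $I'$, with Fourier coefficients $\psi_n$
independent of $\delta$ and $L$. It acts as $\Psi=\sum\psi_nS^n$, where $S$ is the shift by
$L$. Since $[S^n,\Ind_H]=(\Ind_{H+nL}-\Ind_H)S^n$, estimate (\ref{short}) gives
\begin{equation}\label{cross}
\|\Pi_j\Ind_H\Pi_{I'}\|=\|\Pi_j[\Psi,\Ind_H]\Pi_{I'}\|\le\sum_n|\psi_n|\sqrt{|n|\delta}
=O(\sqrt\delta).
\end{equation}
For $\phi=(\phi_j)$ with $\phi_j=\Pi_j\phi_j$, put
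\[
q=P\sum_k(\check\phi_k-\phi_k)(\cdot+l_k),\qquad\hbox{so that }\ \|q\|\le\sqrt2\,\|\phi\| .
\]
Let $Q_j=\Pi_jP\Pi_j$, regarded as a self-adjoint operator on the range of $\Pi_j$. By
(\ref{short}) and (\ref{cross}), up to errors of norm $O(\sqrt\delta)\|\phi\|$,
\[
\Pi_jq_j=-Q_j\phi_j,\qquad \Pi_j\check q_j=(1-Q_j)\phi_j,\qquad
T_jq_j=\bigl((1-Q_j)^2+Q_j^2\bigr)\phi_j .
\]
We have $(1-Q_j)^2+Q_j^2\ge1/2$. Thus, for $\delta$ small in terms of $m$, the map
$\phi\mapsto(T_jq_j)_j$ has an inverse of norm at most $4$.

Given $f$ on $K$, choose $\phi$ so that $T_jq_j=-T_jk_j$ for all $j$. Then
$\|q\|\le8\sqrt\delta\,\kappa$. Extend $f$ by $q$ on $M$ and by
$z_j=-\Pi_j(x_j+\check x_j)$ on $a_j\cup b_j$. Then $d_3=0$, and (\ref{ident}) gives
$d=d_2=0$. Hence $f\in\U_E$. By (\ref{zeta}),
$\|f\|_{\Gamma\setminus K}=(\|q\|^2+\zeta^2)^{1/2}\le16\sqrt{m\delta}\,\|f\|_K$. The choice
$16\sqrt{m\delta}=\e\le1$ gives (i), and (\ref{stA}) gives (ii). $\Box$

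\medskip
The remaining proofs use the following classical facts.
\begin{enumerate}
\item[(F1)] If $x\in L_2(\R)$, one of the functions $x,\F x$ vanishes on a half-line, and
the other vanishes on a set of positive measure, then $x=0$ \cite[Chapter 11]{Du}.
\item[(F2)] If $S\subset\R$ is thick at $+\infty$ and at $-\infty$, and $B$ is bounded, then
$\|x\|\le C(\|x\|_S+\|x-\Pi_Bx\|)$ for all $x\in L_2(\R)$ \cite{LS,HJ}.
\item[(F3)] Let $\chi$ be continuous with compact support, and let $B$ be a finite union of
intervals. Then $[\Pi_B,\chi]$ is compact. This is Hartman's theorem \cite[Chapter 1]{Pel}
when $B$ is a half-line, and the general case follows by linearity. If $B$ is bounded, then
$\Pi_B\chi$ and $\chi\Pi_B$ are Hilbert--Schmidt operators.
\end{enumerate}

For $y\in L_2(\R_+)$, let
$\tilde y(\xi)=(2\pi)^{-1/2}\int_0^\infty y(t)t^{-1/2-i\xi}dt$ be its Mellin transform. It
is the unitary Fourier transform of the function $\sigma\mapsto e^{\sigma/2}y(e^\sigma)$.

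\begin{lemma}\label{lemM}
For $y,z\in L_2(\R_+)$,
\[
\|\Pi_-(\check y+z)\|^2=\int_{-\infty}^\infty
\frac{|\tilde y(\xi)+ie^{-\pi\xi}\tilde z(\xi)|^2}{1+e^{-2\pi\xi}}\,d\xi .
\]
\end{lemma}

{\em Proof of Lemma \ref{lemM}}. This is the standard diagonalization of the Riesz
projection. The map $x=\check y+z\mapsto(\tilde y,\tilde z)$ is unitary. Put
$\lambda=e^{-\pi\xi}$. If $x\in L_2(\R)$ is rational and has no poles in the upper
half-plane, then rotation of the contour by $\pi$ gives $\tilde y=-i\lambda\tilde z$. If it
has no poles in the lower half-plane, then rotation by $-\pi$ gives
$\tilde z=-i\lambda\tilde y$. These two families are dense in the kernel and in the range of
$\Pi_-$, respectively. The vectors $(-i\lambda,1)$ and $(1,-i\lambda)$ are orthogonal in
$\C^2$. Hence $\Pi_-$ becomes the pointwise projection on the second vector. $\Box$

\medskip
From now on we work with bounded sequences and omit their index. An arrow between functions
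or numbers means convergence along the sequence, in norm unless stated otherwise.

\begin{lemma}\label{lemW}
Let $W$ be a finite connected directed graph with unimodular gains, and let
$W_0\subset W$. Assume that each node outside $W_0$ has an incoming and an outgoing arc. Let
$y_w\in L_2(\R_+)$ be bounded sequences such that $y_w\to0$ for $w\in W_0$ and
\begin{equation}\label{arc}
\Pi_-(\check y_w+gy_{w'})\to0\qquad\hbox{for each arc from $w$ to $w'$ with gain $g$}.
\end{equation}
Then $\tilde y_w\to0$ outside every neighbourhood of $0$, for all $w$. Moreover, $y_w\to0$
for all $w$ in each of the following cases:
\begin{enumerate}
\item[(i)] $W_0\ne\emptyset$, or $W$ is unbalanced;
\item[(ii)] $\|y_w\|_{S_w}\to0$ for some sets $S_w\subset\R_+$ such that
$\log\bigcup_wS_w$ is thick at $+\infty$ and at $-\infty$.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{lemW}}. For $\theta\in[0,\pi/2]$ and $c\in\C^W$, let
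\[
Q_\theta(c)=\sum_{w\to w'}|c_w\cos\theta+igc_{w'}\sin\theta|^2+\sum_{w\in W_0}|c_w|^2 .
\]
By Lemma \ref{lemM}, $\int Q_{\theta(\xi)}(\tilde y(\xi))d\xi\to0$, where
$\tan\theta(\xi)=e^{-\pi\xi}$. The forms $Q_0$ and $Q_{\pi/2}$ are positive definite by the
assumption on the arcs. Suppose that $0<\theta<\pi/2$ and $Q_\theta(c)=0$ with $c\ne0$. Then
$c_w=-igc_{w'}\tan\theta$ on every arc, so no coordinate of $c$ vanishes and
$W_0=\emptyset$. Every node then has an outgoing arc, so $W$ contains a directed cycle. This
forces $\tan\theta=1$, and $W$ is balanced.

By compactness, the forms are uniformly positive definite outside any neighbourhood of
$\pi/4$. In case (i), they are so on all of $[0,\pi/2]$. This proves the first assertion and
case (i).

In case (ii), we may assume that $W$ is balanced. Since the $\tilde y_w$ concentrate at
$\xi=0$, Lemma \ref{lemM} and (\ref{arc}) give $y_w+igy_{w'}\to0$ on every arc. Hence all
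the functions $y_w/c_w$ agree up to $o(1)$, and each $y_w$ tends to zero on the union of the
sets $S_{w'}$. Now apply (F2) to $e^{\sigma/2}y_w(e^\sigma)$, with $B=(-1,1)$. $\Box$

\medskip
We shall use the far part of $\G$ for slightly more general data. These are a finite set of
indices, still called rays, and a finite family of links $\ga:u\to v$ closed under reversal.
Each link has a finite union of open intervals $E_\ga=-E_{\bar\ga}$ and a gain function
$g_\ga(\om)=g_{\bar\ga}(\om)=\pm e^{-i\om\ell_\ga}$, where $\ell_\ga\in\R$. The sets $N_v$,
the filled rays and the critical components are defined as before.

\begin{lemma}\label{lemF}
Let $f_v\in L_2(\R_+)$ be bounded sequences that tend to zero on bounded intervals, and let
$F_v=\F f_v$. Assume that
\begin{equation}\label{link}
\|\check F_u+g_\ga F_v\|_{E_\ga}\to0\qquad\hbox{for every link $\ga$ from $u$ to $v$}.
\end{equation}
\begin{enumerate}
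\item[(i)] If $N_v$ is bounded, then $F_v\to0$ outside every neighbourhood of $N_v$.
\item[(ii)] Assume also that $f_v\to0$ for every unfilled $v$, and that
$\|f_v\|_{M_v}\to0$ for some sets $M_v$ satisfying condition (c) for all critical far
components. Then $f_v\to0$ for all $v$.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{lemF}}. After a change of size $o(1)$, we may assume that the
supports of the $f_v$ escape to $+\infty$.

Let $\ga:u\to v$. Let $\psi$ be real and smooth, vanish outside $E_\ga$, and have a
compactly supported derivative. Away from the origin, the convolution kernel of the
multiplier $\psi^2$ is a rapidly decreasing function. The supports of $\check f_u$ and
$f_v(\cdot-\ell_\ga)$ move apart, so
$\langle\psi\check F_u,\psi g_\ga F_v\rangle\to0$. Together with (\ref{link}), this gives
$\psi F_v\to0$. If $N_v$ is bounded, then finitely many sets $\{\psi=1\}$ cover the
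complement of a given neighbourhood of $N_v$. This proves (i).

For (ii), let $J$ consist of $0$ and the finite endpoints of all the intervals forming the
sets $E_\ga$. It is finite and symmetric. By (i) and the hypothesis, every $F_v$ tends to
zero outside every neighbourhood of $J$. Take $\rho>0$ less than half of every distance
between distinct points of $J$. Take an even smooth function $\chi$ supported in
$(-\rho,\rho)$ and equal to $1$ near $0$. For $\om\in J$, put
\[
y_{v,\om}=\Ind_{(1,\infty)}\,\F^{-1}\bigl[\chi\,F_v(\om+\cdot)\bigr].
\]
The indicator changes this function by $o(1)$, because the support of $f_v$ escapes. Hence
\begin{equation}\label{dec}
f_v=\sum_{\om\in J}e^{i\om t}y_{v,\om}+o(1).
\end{equation}
If $\ga$ gives an arc from $(u,-\om)$ to $(v,\om)$, then $E_\ga\supset(\om-\rho,\om)$.
Multiply (\ref{link}) by $\chi(\cdot-\om)$ on this interval. Since $F_v$ concentrates at
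$J$, we may replace $g_\ga$ by the constant $g_\ga(\om)$. The result is (\ref{arc}). Thus
Lemma \ref{lemW} applies to each component with frequencies in $J$, with $W_0$ being the set
of its nodes that are not regular. It shows that all $\tilde y_{v,\om}$ concentrate at $0$,
and that $y_{v,\om}\to0$ on the components that are not critical.

For the critical components, it suffices to prove that $\|y_{v,\om}\|_{M_v}\to0$. Indeed,
Lemma \ref{lemW}(ii) then applies with $S_{(v,\om)}=M_v\cup(0,1)$.

Fix $v$. The spectrum of $e^{\sigma/2}y_{v,\om}(e^\sigma)$ concentrates at $0$. By the
Poincar\'e inequality, this function differs by $o(1)$ from the step function formed by its
means $a_{k,\om}$ over the intervals $[k,k+1)$, $k\ge0$. Put
\[
a_k=(a_{k,\om})_{\om\in J},\qquad p_k(t)=\sum_{\om\in J}a_{k,\om}e^{i\om t},\qquad
\Delta_k=M_v\cap[e^k,e^{k+1}),\qquad d\mu=dt/t .
\]
The sums $\sum_k|a_k|^2$ are bounded, and $\sum_k\int_{\Delta_k}|p_k|^2d\mu\to0$ by
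(\ref{dec}).

Given $\eta>0$, there is $\beta>0$ such that, for all $a\in\C^J$, the set where
$|\sum a_\om e^{i\om t}|<\beta|a|$ has measure at most $\eta$ in every unit interval. For
the interval $[0,1]$, this follows from compactness of the unit sphere, since a nonzero
exponential sum has isolated zeros. A translation changes only the arguments of the $a_\om$.
The interval $[e^k,e^{k+1})$ is covered by at most $3e^k$ unit intervals, so
\[
|a_k|^2\mu(\Delta_k)\le3\eta|a_k|^2+\beta^{-2}\int_{\Delta_k}|p_k|^2d\mu .
\]
Sum over $k$, pass to the limit, and then let $\eta\to0$. We obtain
$\sum_k|a_k|^2\mu(\Delta_k)\to0$, and hence $\|y_{v,\om}\|_{M_v}\to0$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThC}}. Assume (a)--(c). We first check uniqueness. Let
$f\in\U_E$ vanish on $M$, and let $|M_v|>0$. Then $f_v=0$: this follows from (a) if $v$ is
not covered, and from (F1) if it is. By (F1) and connectedness, $f$ vanishes on every ray,
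and then on every branch with a nonempty gap. These branches contain all covered edges, and
(a) deals with the other edges. Thus $f=0$.

Suppose that (\ref{stab}) fails. Then there is a weakly convergent sequence with $\|f\|=1$
and $\|f\|_M+D(f)\to0$. Its weak limit is zero by uniqueness.

Fix $p\in\Gamma$. Take a continuous function $\chi$ on $\Gamma$ that equals $1$ near $p$ and
is supported within a small distance $\rho$ of $p$. For each direction $w$ at $p$, let
$y_w\in L_2(\R_+)$ be $\chi f$ along $w$. By (F3), $D(\chi f)\to0$, and
$\Pi_B((\chi f)\circ\ga)\to0$ for every bounded interval $B$. Hence
$\Pi_-((\chi f)\circ\ga)\to0$ whenever $E_\ga$ contains a left half-line. This is
(\ref{arc}) for the near nodes at $p$. At the nodes that are not regular, $y_w\to0$ by (a).
Apply Lemma \ref{lemW}(i) to the components that are not critical. Apply Lemma
\ref{lemW}(ii), with $S_w=M_w\cup(\rho,\infty)$, to the critical ones. We get $\chi f\to0$.
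Therefore
\begin{equation}\label{loc}
f\to0\quad\hbox{on every compact subset of }\Gamma .
\end{equation}

It follows that $\F(f\circ\ga)=\check F_u+g_\ga F_v+o(1)$ for $\ga:u\to v$, so (\ref{link})
holds. Let $v$ be an unfilled ray. If it is not covered, then $f_v\to0$ by (a). If it is
covered, then $f_v\to0$ by Lemma \ref{lemF}(i), condition (b), and (F2) with
$S=M_v\cup(-\infty,0)$. By Lemma \ref{lemF}(ii), $f_v\to0$ for all rays. With (\ref{loc}),
this contradicts $\|f\|=1$.

We turn to necessity. Suppose that (a) fails on some edge. Choose a coordinate $t$ on it so
that all branches traversing it in the increasing direction have gaps bounded from below.
Let $S$ be a subset of the edge, disjoint from $M$, with $0<|S|<\infty$. The functions
$f=e^{-iNt}\Ind_S$ have constant norm, vanish on $M$, and satisfy $D(f)\to0$ as
$N\to\infty$.

Suppose that (b) fails on a ray $v$. Take $x\ne0$ with spectrum in $N_v$, and points
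$t_N\to\infty$ such that $|M_v\cap(t_N-N,t_N+N)|\to0$. Let $f=x(\cdot-t_N)$ on $v$ and
$f=0$ elsewhere. Then $\|f\|\to\|x\|$ and $\|f\|_M+D(f)\to0$.

Finally, suppose that (c) fails for a critical component $W$ with balancing numbers $c_w$.
Put $c_w=0$ outside $W$. There are points $\sigma_N$, tending to the relevant infinity, such
that the measure of $\log\bigcup_{w\in W}M_w$ in $(\sigma_N-N,\sigma_N+N)$ tends to zero.
Given $\eta>0$, choose $y\in C_0^\infty(\R_+)$ with
\[
\|y\|=1,\qquad \int|\tilde y(\xi)|^2\,\frac{(1-e^{-\pi\xi})^2}{1+e^{-2\pi\xi}}\,d\xi\le\eta^2 .
\]
A wide bump in the variable $\log t$ will do. Let
$y^N(t)=e^{-\sigma_N/2}y(e^{-\sigma_N}t)$. Then $\|y^N\|_{M_w}\to0$ for $w\in W$. By Lemma
\ref{lemM},
\begin{equation}\label{quasi}
\|\Pi_-(c_w\check y^N+gc_{w'}y^N)\|\le\eta\qquad\hbox{on every arc of }\G .
\end{equation}

If $W$ consists of near nodes, put $f=c_wy^N$ along each $w\in W$ and $f=0$ elsewhere. The
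spectra of the signals $f\circ\ga$ escape to infinity. So only the half-lines contained in
the gaps contribute to $\limsup D(f)$.

If $W$ consists of far nodes, put $f_v=\sum_\om c_{(v,\om)}e^{i\om t}y^N$ on the rays and
$f=0$ elsewhere. The spectra concentrate at the frequencies of $W$. So only the one-sided
neighbourhoods of these frequencies that are contained in the gaps contribute.

In both cases, a left half-line or left neighbourhood in $E_\ga$ corresponds to an arc given
by $\ga$, and a right one corresponds to an arc given by $\bar\ga$. By (\ref{quasi}),
$\limsup D(f)\le C'\eta$, where $C'$ does not depend on $\eta$. Also $\|f\|_M\to0$, while
$\|f\|^2$ tends to the number of nodes of $W$. Since $\eta$ is arbitrary, (\ref{stab})
fails. $\Box$

\medskip
{\em Proof of Theorem \ref{ThS}}. For $\Gamma=\R$, the space $\U_E$ is translation
invariant, so (ii) forces $\U_E=\{0\}$. Assume now that there are at least three rays. Since
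$\Gamma$ is a tree, there is exactly one branch $u\to v$ for each pair of distinct rays.

{\em Step 1: the gaps.} At each vertex, choose a permutation of the directions all of whose
cycles have length $2$ or $3$. Let a path that arrives from a direction leave along the image
of that direction. Such paths never turn back. They therefore partition the directed edges
into branches $u\to\pi_0(u)$, where $\pi_0$ is a permutation of the rays without fixed
points. We call these branches {\em principal}.

We construct permutations $\pi_1,\pi_2,\pi_3$ with three properties. Both $\pi_1$ and
$\pi_3$ fix $r$ and no other ray, and the remaining cycles of $\pi_3$ have length $2$ or
$3$. The permutation $\pi_2$ is one cycle through all the rays. For $j=0,1,2$, the
permutation $\pi_{j+1}^{-1}\pi_j$ has exactly one nontrivial cycle, and this cycle contains
$r$.

To get $\pi_1$, delete $r$ from its cycle in $\pi_0$. If that cycle was $(r\;a)$, also
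insert $a$ into another cycle. Then $\pi_1^{-1}\pi_0$ moves two or three rays, including
$r$, so it has one nontrivial cycle. Next, note that
\begin{gather*}
\alpha=(r)(a_1\dots b_1)\cdots(a_k\dots b_k),\qquad
\alpha'=(r\;a_1\dots b_1\;\dots\;a_k\dots b_k)\\
\hbox{satisfy}\qquad\alpha^{-1}\alpha'=(r\;b_1\dots b_k).
\end{gather*}
Let $\pi_2$ be obtained from $\pi_1$ by this concatenation. Let $\pi_3$ be obtained from
$\pi_2$ by the opposite operation, cutting the list of the rays other than $r$ into blocks of
length $2$ or $3$.

Put
\[
B_0=(-\infty,-\Omega),\quad B_1=(-\Omega,-\Omega/4),\quad B_2=(-\Omega/4,-\Omega/8),\quad
B_3=(-\Omega/8,0),
\]
and define, for $\ga:u\to v$,
\[
E_\ga=\bigcup_{j:\ \pi_j(u)=v}B_j\ \cup\bigcup_{j:\ \pi_j(v)=u}(-B_j).
\]
The gaps of the branches departing along a given ray are disjoint. All edges are covered.
All rays except $r$ are filled, and $N_r$ is the closure of
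$G=B_1\cup B_3\cup(-B_1)\cup(-B_3)$. The system is connected because $\pi_2$ is one cycle.

{\em Step 2: stability.} The near components of $\G$ are directed cycles of length $2$ or
$3$ with gains $1$. So are the components at frequency $0$, which are the cycles of $\pi_3$,
apart from the isolated node $(r,0)$.

Let $-\om$ be the common endpoint of $B_j$ and $B_{j+1}$. The arcs at the frequencies
$\pm\om$ are
\[
(u,\om)\to(\pi_j(u),-\om),\qquad(\pi_{j+1}(u),-\om)\to(u,\om),
\]
except for the one that would join $(r,\om)$ and $(r,-\om)$. Two steps lead from $(u,\om)$
to $(\pi_{j+1}^{-1}\pi_j(u),\om)$. Hence one component is a path with the ends $(r,\pm\om)$,
and the others are pairs of opposite arcs with reciprocal gains. At all remaining
frequencies, each component is such a pair or an isolated node $(r,\om)$ with $\om\in G$.

Thus no component is critical, and (ii) follows from Theorem \ref{ThC}.

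{\em Step 3: density.} Let $\cal H$ be the Hilbert space of families $h=(h_\ga)$ with
$h_\ga=\Pi_{E_\ga}h_\ga$ and $h_{\bar\ga}(t)=h_\ga(\ell_\ga-t)$, where
$\|h\|^2=\frac12\sum\|h_\ga\|^2$. Define $A:L_2(\Gamma)\to{\cal H}$ by
$(Af)_\ga=\Pi_{E_\ga}(f\circ\ga)$, so that $\U_E=\ker A$. On an edge with a chosen direction,
$A^*h$ is the sum of the $h_\ga$ over the branches that traverse it in that direction. In
particular, for a ray $v$,
\[
(A^*h)_v=\Ind_{\R_+}h_v,\qquad h_v:=\sum_{\ga\ {\rm departing\ along}\ v}h_\ga(\cdot+\ell_\ga).
\]
Let $H_v=\F h_v$. Since the gaps in this sum are disjoint,
\begin{equation}\label{dual}
H_u(-\om)=(\F h_\ga)(\om)=e^{-i\om\ell_\ga}H_v(\om)\quad(\om\in E_\ga,\ \ga:u\to v),
\qquad H_r|_G=0 .
\end{equation}

We claim that $h=0$ whenever $A^*h$ has compact support. In this case each $h_v$ vanishes on
a half-line, so $h_r=0$ by (\ref{dual}) and (F1). If $h_u=0$ and the branch $u\to v$ has a
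nonempty gap, then $h_v=0$ for the same reason. The claim follows from connectedness.

Next, we show that $A^*$ is bounded below. Otherwise there is a weakly convergent sequence
with $\|h\|=1$ and $A^*h\to0$. Its weak limit is zero by the claim.

Take $p$ and $\chi$ as in the proof of Theorem \ref{ThC}. By (F3), the part of each $h_\ga$
with spectrum in $[-\Omega,\Omega]$ tends to zero locally. The part $\Pi_{B_0}h_\ga$ vanishes
unless $\ga$ is principal, and $\Pi_{-B_0}h_\ga$ is the reversal of $\Pi_{B_0}h_{\bar\ga}$.
For a direction $w$ at $p$, let $\ga$ be the principal branch leaving along $w$. Let $x_w$ be
$(\chi\circ\ga)\Pi_{B_0}h_\ga$, with time shifted so that $p$ is passed at $t=0$. By (F3),
$\Pi_-\overline{x_w}\to0$. If $w\to w'$ is an arc, then $A^*h\to0$ gives
$x_w+\check x_{w'}\to0$ on $\R_+$. Hence the functions $y_w=\Ind_{\R_+}\overline{x_w}$ satisfy
\[
\overline{x_{w'}}=y_{w'}-\check y_w+o(1).
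\]
So (\ref{arc}) holds with all gains equal to $-1$. Cycles of length $2$ or $3$ are
unbalanced for these gains too, and Lemma \ref{lemW} gives $y_w\to0$ and $x_w\to0$.
Consequently, all $h_\ga$ tend to zero on bounded intervals.

Now put $f_v(t)=\Ind_{\R_+}(t)\overline{h_v(-t)}$. Since $h_v\to0$ on $\R_+$, we have
$\F f_v=\overline{H_v}+o(1)$. By (\ref{dual}), condition (\ref{link}) holds with the gain
functions $-e^{i\om\ell_\ga}$. Add an index $*$ with $f_*=0$, and links from $*$ to $r$ and
from $r$ to $*$, both with the set $G$ and gain $1$. Condition (\ref{link}) holds for them
because $H_r|_G=0$.

In the enlarged system, only $*$ is unfilled. All nodes $(r,\om)$ with $\om$ in the closure
of $G$ are joined to nodes of $*$. By Step 2, any component that has no node of $*$ is a pair
of opposite arcs with reciprocal gains, or a cycle of length $2$ or $3$ with gains $-1$. So
no component is critical. Lemma \ref{lemF}(ii), with empty sets $M_v$, gives $f_v\to0$. Hence
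$h\to0$, which is a contradiction.

Thus $A^*$ has closed range, and this range is $\U_E^\perp$. By the claim, it contains no
nonzero function with compact support. This proves (i). Also, $A$ is onto, and so
\begin{equation}\label{dist}
{\rm dist}(f,\U_E)\le C\,D(f),\qquad f\in L_2(\Gamma).
\end{equation}

{\em Step 4: sampling.} Let $f\in\U_E$. Consider the signals on the branches
$\pi_0^{-1}(r)\to r$ and $\pi_0(r)\to r$, shifted so that both equal $f_r$ for $t>0$. Their
spectra lie in $[-\Omega,\infty)$ and $(-\infty,\Omega]$, respectively. They extend
holomorphically to the upper and to the lower half-plane, respectively, with norms at most
$e^{\Omega|b|}\|f\|$ on the lines ${\rm Im}\,z=b$. By Morera's theorem, these extensions form
one holomorphic function on ${\rm Re}\,z>0$. The mean value inequality and the Cauchy
estimate on discs of radius $\tau/2$ give
\begin{equation}\label{an}
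|f_r(z)|\le Ce^{\Omega|{\rm Im}\,z|}\|f\|\quad({\rm Re}\,z\ge\tau),\qquad
\|f_r'\|_{(\tau,\infty)}\le C\|f\| .
\end{equation}
We also use the elementary inequality
\begin{equation}\label{sob}
\sum_{k\ge n}|x(k\tau)|^2\le\tau^{-1}\|x\|^2_{(n\tau,\infty)}
+2\|x\|_{(n\tau,\infty)}\|x'\|_{(n\tau,\infty)} .
\end{equation}
Together they give the upper bound in (\ref{frame}).

Let $\tau<\pi/\Omega$. Carlson's theorem \cite[Section 5.8]{Ti} states that a function
holomorphic on ${\rm Re}\,z\ge0$, bounded by $Ce^{c|z|}$ with $c<\pi$, and vanishing at the
nonnegative integers, is zero. By (\ref{an}) and (ii), the samples with $k\ge s$ therefore
determine $f$.

If the lower bound fails, then there is a weakly null sequence in $\U_E$ with $\|f\|=1$ whose
samples with $k\ge s$ tend to zero in $\ell_2$. The finitely many samples with $1\le k<s$
tend to zero by weak convergence. All edges are covered and no component is critical, so the
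proof of (\ref{loc}) applies without any observations. Put
$x=\Pi_{(-\pi/\tau,\pi/\tau)}f_r$. Since $N_r\subset[-\Omega,\Omega]$, Lemma \ref{lemF}(i)
gives $\|x-f_r\|\to0$. The derivatives $x'$ are bounded in $L_2(\R)$. Apply (\ref{sob}) to
$x-f_r$ with $n=1$ and to $\check x$ with $n=0$. By the classical sampling theorem,
\[
\|x\|^2=\tau\sum_{k\in\ZZ}|x(k\tau)|^2\to0 .
\]
Hence $f_r\to0$, which contradicts (ii).

Finally, let $\tau>\pi/\Omega$. The set $G$ contains $\pm(\Omega/4,\Omega)$, so
$G-G\supset(0,2\Omega)$. Thus there is an open interval $I$ such that $I$ and $I+2\pi/\tau$
both lie in $G$. Take a Schwartz function $y\ne0$ with spectrum in $I$, and put
$x(t)=(1-e^{2\pi it/\tau})y(t)$. This function vanishes on $\tau\ZZ$. Let
$f=x(\cdot-N\tau)$ on $r$ and $f=0$ elsewhere, where $N$ is an integer. Then $D(f)\to0$ as
$N\to\infty$. By (\ref{dist}), there are $\widehat f\in\U_E$ with $\widehat f-f\to0$. Their
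norms tend to $\|x\|>0$, while their samples tend to zero in $\ell_2$ by (\ref{an}) and
(\ref{sob}). $\Box$

\section{Conclusions and future research}

On a branching line, spectrum gaps can make extrapolation from one half-line a well-posed
problem. For elementary connected systems, a ray can be left unobserved only if its gaps fill
the frequency axis, and a finite edge only if it is covered. When whole edges, including a
ray, are observed, the only further obstructions are the finitely many critical components of
the gain graph (Theorem \ref{ThC}). Every tree without leaves other than the line admits a
stable system whose class is dense on compact sets (Theorem \ref{ThS}).

Some questions are not settled here. The constants in Theorems \ref{ThC} and \ref{ThS} come
from compactness arguments and are not explicit. The critical step $\tau=\pi/\Omega$ is not
treated. The approximation in Theorem \ref{ThS} is local and gives no bound on the norm of
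the approximating function. We do not know whether (\ref{frame}) can be combined with the
global approximation of Theorem \ref{ThA}. A criterion for arbitrary measurable gaps, or for
graphs with infinitely many edges, also remains to be found.

\begin{thebibliography}{99}

\bibitem{D08} Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and
mixed processes in the presence of ideal low-pass filters. {\em J. Phys. A} {\bf 41}, 382002.

\bibitem{D17} Dokuchaev, N. (2017). Spectrum degeneracy for functions on branching lines and
impact on extrapolation and sampling. arXiv:1705.06181.

\bibitem{D19} Dokuchaev, N. (2019). Extrapolation and sampling for processes on spatial
graphs. arXiv:1908.07212.

\bibitem{Dud} Duduchava, R. (1979). {\em Integral Equations with Fixed Singularities}.
Teubner, Leipzig.

\bibitem{Du} Duren, P. (1970). {\em Theory of $H^p$ Spaces}. Academic Press, New York.

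\bibitem{EMS} Egidi, M., Mugnolo, D., and Seelmann, A. (2023). Sturm--Liouville problems and
global bounds by small control sets and applications to quantum graphs. arXiv:2304.10441.

\bibitem{GK} Gohberg, I., and Krupnik, N. (1992). {\em One-Dimensional Linear Singular
Integral Equations}, Vols. I, II. Birkh\"auser, Basel.

\bibitem{HJ} Havin, V., and J\"oricke, B. (1994). {\em The Uncertainty Principle in Harmonic
Analysis}. Springer, Berlin.

\bibitem{La} Landau, H.J. (1967). Sampling, data transmission, and the Nyquist rate.
{\em Proc. IEEE} {\bf 55}, 1701--1706.

\bibitem{LS} Logvinenko, V.N., and Sereda, Yu.F. (1974). Equivalent norms in spaces of entire
functions of exponential type. {\em Teor. Funktsii Funktsional. Anal. i Prilozhen.} {\bf 20},
102--111.

\bibitem{Pel} Peller, V.V. (2003). {\em Hankel Operators and Their Applications}. Springer,
New York.

\bibitem{Pes} Pesenson, I. (2005). Band limited functions on quantum graphs. {\em Proc. Amer.
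Math. Soc.} {\bf 133}, 3647--3655.

\bibitem{RR} Rabinovich, V., and Roch, S. (2012). Pseudodifferential operators on periodic
graphs. {\em Integral Equations Operator Theory} {\bf 72}, 197--217.

\bibitem{Ti} Titchmarsh, E.C. (1939). {\em The Theory of Functions}, 2nd ed. Oxford
University Press.

\bibitem{V87} Vaidyanathan, P.P. (1987). On predicting a band-limited signal based on past
sample values. {\em Proc. IEEE} {\bf 75}, 1125--1127.

\bibitem{Za} Zaslavsky, T. (1989). Biased graphs. I. Bias, balance, and gains. {\em J. Combin.
Theory Ser. B} {\bf 47}, 32--52.

\end{thebibliography}
\end{document}
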